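# The Exact Value of Gaussian Process Planning on High-Dimensional Grids: From Active Learning to Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Gaussian process planning* (GPP) asks how a mobile robot should move through an unknown field, observed with noise, to maximize its expected total reward. This paper determines the Bayes-optimal value of GPP on grids of high dimension $d$, for every Lipschitz reward function and a class of kernels that includes the squared exponential. If the robot changes one coordinate per move and its horizon satisfies $d^{k+1/2}\ll H\ll d^{k+3/2}$, the highest field value it can reach is $(E_k+o(1))\sqrt d$. The constant $E_k$ is a supremum, over scalar martingales, of sums of Parisi variational problems. At any speed of the robot, the same formula holds whenever the maximum information gain lies between $d^k$ and $d^{k+1}$. The value of active learning therefore determines the value of Bayesian optimization. The upper bound covers all policies, with no assumption on stability or running time. It is matched by policies that use their observations only a bounded number of times.

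## 1 Introduction

A robot collecting reward in an unknown field must use the same moves to learn the field and to exploit it. Ling, Low, and Jaillet (2016) formulated this problem for a *Gaussian process* (GP) field and Lipschitz rewards. They approximated its Bayes-optimal policy by a search tree of size exponential in the horizon. That leaves open what an optimal policy does and how much it earns. Three lines of work bear on these questions.

**Bayesian optimization (BO).** Nonmyopic planners (Marchant, Ramos, and Sanner 2014; Kharkovskii, Ling, and Low 2020) are at best guaranteed to be close to an optimum of unknown value. Exact results exist for special problems, such as one-dimensional feasibility determination (Cashore, Kumarga, and Frazier 2016) and high-dimensional linear bandits (Singhvi, Zou, and Bhattacharjee 2026).

**Active learning/sensing (AL).** The maximum information gain appears in regret bounds for BO (Srinivas et al. 2010). Those bounds compare a policy with the global maximum. They do not identify the best attainable reward when the maximum is out of reach.

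**Mean-field optimization.** A high-dimensional GP with a dot-product kernel is a mixed $p$-spin glass. Incremental algorithms (Subag 2021; Montanari 2019; El Alaoui, Montanari, and Sellke 2021) reach a threshold that Huang and Sellke (2021) proved optimal among Lipschitz algorithms for even models. A Bayes-optimal policy need not be Lipschitz or efficient, so this threshold does not bound it.

This paper computes the GPP value on high-dimensional grids for all polynomial horizons outside a discrete set of critical scales (Section 2). It gives a policy that attains the value and proves that no policy does better (Section 3). One consequence is that moving only between adjacent locations costs a factor $\sqrt d$ in the horizon, although the grid has diameter of order $d$ (Section 4).

Several ideas are borrowed. Expanding the field about successive interior points follows Subag (2021) and Chen, Panchenko, and Subag (2018). The link between $d^k$ samples and polynomials of degree $k$ is familiar from kernel regression (Ghorbani et al. 2021). The upper bound refines partitions as in Frieze and Kannan (1999). The lower bound adapts a chaos argument of Eldan (2020), which builds on Chatterjee (2008).

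## 2 Gaussian Process Planning on a Grid

**Notations and Preliminaries.** Fix a finite set of levels $\Sigma\subset[-1,1]$ containing $\pm1$. The domain is $\mathcal S=\Sigma^d$. Write $\langle x,y\rangle=d^{-1}\sum_i x_iy_i$. Norms, tensors, gradients and standard Gaussian vectors all refer to this inner product. Limits are taken as $d\to\infty$, and $a\ll b$ means $a/b\to0$.

The robot has a speed $w=w(d)\in\{1,\dots,d\}$. Its reachable set $\mathcal A(s)$ consists of $s$ and the locations obtained by moving at most $w$ coordinates to an adjacent level. Thus $w=1$ gives nearest-neighbor motion, and $w=d$ gives unconstrained BO up to a constant factor in the horizon.

**Modeling the Field.** The field is a centered GP with
$$\operatorname{cov}[Y_s,Y_{s'}]=\varrho(\|s\|^2)\,\varrho(\|s'\|^2)\,\xi(\langle s,s'\rangle).$$
Here $\varrho$ is positive and Lipschitz on $[0,1]$. The series $\xi(t)=\sum_p\xi_pt^p$ has nonnegative coefficients and radius of convergence greater than $1$, and is not affine. We write $Y_s=\varrho(\|s\|^2)f(s)$, where $f$ is the GP on the unit ball with kernel $\xi(\langle\cdot,\cdot\rangle)$.

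The squared exponential kernel is the case $\varrho(q)=\sigma_ye^{-q/(2l^2)}$, $\xi(t)=e^{t/l^2}$. In unnormalized coordinates its length-scale is $l\sqrt d$, the scaling advocated by Hvarfner, Hellsten, and Nardi (2024). Ising spin glasses are the case $\Sigma=\{\pm1\}$.

**Problem Formulation.** At time $t$, a policy uses its past observations to choose $s_t\in\mathcal A(s_{t-1})$. It observes $Z_t=Y_{s_t}+\varepsilon_t$, with independent Gaussian noise of fixed variance $\sigma_n^2>0$. The extremes of the field have order $\sqrt d$, so for a Lipschitz reward function $R$ we set
$$V^*=\sup_{\text{policies}}\ \mathbb E\sum_{t=1}^H R(Z_t/\sqrt d).$$
The *maximum information gain* is $\gamma_H=\max\frac12\log\det(I+\sigma_n^{-2}K)$, where $K$ ranges over the covariance matrices of $Y$ along feasible paths of length $H$. Up to a term that depends only on $H$ and $\sigma_n$, it is the optimal value of AL with the entropy reward.

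**Plans and Their Values.** The answer involves a martingale that gradually commits a typical coordinate to a level.

**Definition 1.** A *plan* is a vector $x\in\Sigma^n$, for some $n$, with successively finer partitions $\mathcal F_0,\dots,\mathcal F_J$ of its coordinates, such that $x$ is constant on the cells of $\mathcal F_J$. Its *center* $m_j$ is obtained by averaging $x$ over the cells of $\mathcal F_j$. Put
$$q_j=\|m_j\|^2,\qquad v_j=m_{j+1}-m_j,\qquad \Delta_j=q_{j+1}-q_j=\|v_j\|^2,$$
and let $\pi_A=|A|/n$ be the proportion of a cell $A$.

**Definition 2.** Fix an order $k\ge1$ and a plan. Let $\beta_0=\xi'(q_0)$, and define
$$\beta_{j+1}=\sum_{r\ge k}\frac{\xi^{(r+1)}(q_j)}{r!}\Delta_j^r,\qquad \zeta_j(t)=\beta_jt+\sum_{r=2}^k\frac{\xi^{(r)}(q_j)}{r!}t^r.$$
Let $A$ range over the cells of $\mathcal F_j$ and $B$ over those of $\mathcal F_{j+1}$, and let $v_B$ be the value of $v_j$ on $B$. Given reals $\lambda_B$ and a nondecreasing step function $\nu\ge0$ on $[0,\Delta_j]$, solve
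$$\partial_t\Phi_A+\tfrac12\zeta_j''(t)\big(\partial_y^2\Phi_A+\nu(t)(\partial_y\Phi_A)^2\big)=0\tag{1}$$
backwards from $\Phi_A(\Delta_j,y)=\max_{B\subset A}(v_By+\lambda_B)$, using the Cole–Hopf formula. With $Z$ standard normal, set
$$\mathsf P_j=\inf_{\lambda,\nu}\Big\{\sum_A\pi_A\,\mathbb E\Phi_A(0,\sqrt{\beta_j}Z)-\sum_B\pi_B\lambda_B-\frac12\int_0^{\Delta_j}t\,\zeta_j''(t)\nu(t)\,dt\Big\}.$$
Finally, let $E_0=0$ and
$$E_k=\sup_{\text{plans}}\ \varrho(q_J)\sum_{j<J}\mathsf P_j.$$

Each $\mathsf P_j$ is a zero-temperature Parisi formula of the kind introduced by Auffinger and Chen (2017). It describes a static maximization, with no learning involved. For a plan with $n=d$, let $\mathcal T_j$ be the set of vectors obtained from $v_j$ by permuting coordinates within the cells of $\mathcal F_j$.

**Lemma 1.** *If $G$ is a centered GP with kernel $\zeta_j(\langle\cdot,\cdot\rangle)$, then $\mathbb E\max_{\mathcal T_j}G=(\mathsf P_j+o(1))\sqrt d$, uniformly over plans with boundedly many stages and cells. For a fixed nesting of cells and fixed values of $x$ on them, $\mathsf P_j$ is uniformly continuous in the cell proportions.*

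Its proof is in Appendix B. The main result is the following.

**Theorem 1 (Value of GPP).** *Let $k\ge0$ be an integer and $H\le d^{O(1)}$. Let $\Gamma$ denote either $\gamma_H$ or $H\sqrt{w/d}$. If $d^k\ll\Gamma\ll d^{k+1}$, then for every Lipschitz $R$,*
$$\lim_{d\to\infty}\frac{V^*}{H}=\max_{|e|\le E_k}R(e).$$
*In particular, the largest expected total of the field measurements is $(E_k+o(1))H\sqrt d$.*

Its proof uses Theorems 2 and 3 below and is in Appendix H.

## 3 An Asymptotically Bayes-Optimal Policy

The policy keeps a center inside the solid cube. It learns the Taylor polynomial of $f$ there and then moves the center as the plan prescribes.

Let $f_m$ be the degree-$k$ Taylor polynomial of $f$ at $m$. If the previous center was $m^-$, split the gain of a move from $m$ to $m+v$ as
$$f(m+v)-f(m)=\langle g^{\rm old},v\rangle+G(v)+U(v),\tag{2}$$
where $g^{\rm old}=\nabla f_{m^-}(m)$ and $U(v)=f(m+v)-f_m(m+v)$. At the first stage, $g^{\rm old}=0$. For the centers of a fixed plan, $G$ has kernel $\zeta_j$ on $\mathcal T_j$ (Appendix A). Both bounds below show that only $G$ contributes to the gain.

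**The Order-$k$ Policy.** Fix a plan and a constant $L$. Transfer the plan to $d$ coordinates by rounding its cell sizes and recomputing its centers. Put $D=\lceil\sqrt{d/w}\rceil$, and split the coordinates into groups $I_1,\dots,I_D$ of size at most $2d/D$. At stage $j$, with center $m$, run $\lceil Ld^k/D\rceil$ *episodes* of the following form.

1. Draw independent corners $s,s'$ from the product distribution on $\{\pm1\}^d$ with mean $m$, and walk to $s$.
2. For each $i$, let $s^i$ agree with $s'$ on $I_i$ and with $s$ elsewhere. Measure $D$ times at $s$, walk to $s^i$, measure $D$ times there, and return.
3. Keep only the rescaled differences of the averages,
$$z_i=\sqrt D\,\big(f(s^i)-f(s)\big)+\varepsilon_i,$$
whose noises are independent with variance $\sigma^2=2\sigma_n^2/\varrho(1)^2$.

Then choose $v\in\mathcal T_j$, defined for the current partition, to maximize the posterior mean of $f_m(m+v)$. Refine the partition to match $v$, and take $m+v$ as the next center. The last center is a grid location. An episode takes $O(D^2)$ moves, so the policy takes $O(d^kD)$ moves in total.

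**Performance Guarantee.** Lemma 1 does not apply directly, because the centers depend on the field. The next lemma shows that this dependence does no harm. Let $\mathcal V$ be the space of vectors with mean zero on each cell of $\mathcal F_j$. Write
$$G(v)=\sqrt{\beta_j}\langle g,v\rangle+\langle h,\Psi(v)\rangle,\qquad \Psi(v)=\bigoplus_{r=2}^k\big(\xi^{(r)}(q_j)/r!\big)^{1/2}v^{\otimes r}.$$
Here $g$ and $h$ are independent standard Gaussians on $\mathcal V$ and its symmetric tensor powers, with zero terms omitted.

**Lemma 2.** *Fix a plan, transferred to $d$ coordinates, and a constant $C$. Let $(\tilde h,\ell)$ be independent of $g$. Suppose that $\mathbb E\|\ell\|^2\le Cd$ and that the law of $\tilde h$ has density at most $e^{Cd}$ relative to that of $h$. Then*
$$\mathbb E\max_{v\in\mathcal T_j}\big[\langle\sqrt{\beta_j}\,g+\ell,v\rangle+\langle\tilde h,\Psi(v)\rangle\big]\ge(\mathsf P_j-o(1))\sqrt d.$$

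**Theorem 2.** *For every $k\ge1$ and $\epsilon>0$, there are a plan and a constant $L$ such that the last center $x$ of the order-$k$ policy satisfies $\mathbb EY_x\ge(E_k-\epsilon)\sqrt d$ for all large $d$.*

The proofs are in Appendices C and D.

*Remark 1.* The plan is fixed before any measurement is taken. Observations decide only which coordinates play which roles, so no tree of possible observations is needed. For $k=1$, maximizing over $\mathcal T_j$ is sorting, and the policy runs in polynomial time. For $k\ge2$, each stage solves a spin glass problem, and no efficiency is claimed.

**Optimality.** The converse rests on two lemmas. The first says that $o(d^r)$ measurements of an order-$r$ tensor are informative only about directions correlated with a member of a short list.

**Lemma 3.** *For $r\ge1$ and $\epsilon\in(0,1)$, there is $\tau(r,\epsilon)>0$ such that for every $\eta>0$ there is $\kappa>0$ for which the following holds for large $d$. Let $M$ be a linear map from $(\mathbb R^d)^{\otimes r}$ to a Euclidean space, with $\|M\|_{\rm op}\le1$ and $\|M\|_F^2\le\kappa d^r$. Then there is a set $\mathcal C$ of at most $e^{\eta d}$ unit vectors such that*
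$$\|v\|\le1,\quad\max_{c\in\mathcal C}|\langle c,v\rangle|\le\tau(r,\epsilon)\quad\Longrightarrow\quad\|Mv^{\otimes r}\|\le\epsilon.$$

The second says that the bias caused by adaptive selection is a shift that can be computed from the observations.

**Lemma 4.** *A deterministic procedure makes a fixed number of adaptive linear queries of a standard Gaussian vector $\theta$. It then selects an index $\iota$ from a fixed set of size at most $e^{\Lambda d}$, where $\Lambda\ge1$. Let $\Pi$ project onto the span of its queries, and let $\rho>0$. Each conclusion below holds with probability at least $1-e^{-d}-e^{-\rho^2d/2}$.*

*(a) Given closed convex sets $K_\iota$ of Gaussian measure at least $1/2$, a vector $u$ determined by $\iota$, the queries and their answers satisfies $\|u\|^2\le6\Lambda d$ and $\operatorname{dist}(\theta-u,K_\iota)\le3\Lambda+\rho\sqrt d$.*

*(b) Given vectors $\psi_\iota$ of norm at most $1$, either $\|\Pi\psi_\iota\|>\rho$ or $\langle\theta,\psi_\iota\rangle\le3\rho\sqrt{\Lambda d}$.*

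These lemmas let us extract a plan from the run of an arbitrary policy.

**Theorem 3.** *Let $k\ge1$, let the reachable sets $\mathcal A(s)\subset\mathcal S$ be arbitrary, and suppose that $H\le d^{O(1)}$ and $\gamma_H\ll d^{k+1}$. For every $\epsilon>0$ there is $c>0$ such that, for large $d$, every policy and every location $x$ chosen from its observations satisfy*
$$\mathbb P\big(|Y_x|>(E_k+\epsilon)\sqrt d\big)\le e^{-cd}.$$

The proofs are in Appendices E, F and G.

*Remark 2.* The proof uses $\gamma_H$ only to bound the trace of a projection. The conclusion therefore also holds for any algorithm that sees $o(d^{k+1})$ noise-free values or partial derivatives of $f$.

## 4 Discussion

**The Cost of Mobility.** Unconstrained BO reaches the level $E_k$ for $d^k\ll H\ll d^{k+1}$. A nearest-neighbor robot reaches it for $d^{k+1/2}\ll H\ll d^{k+3/2}$. With $o(d^{3/2})$ moves it gains nothing at leading order, even if it crosses the grid many times.

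**The Benefit of a Longer Horizon.** The levels $E_k$ approach the global maximum, but any fixed level can be far below it.

**Corollary 1.** *The sequence $E_k$ is nondecreasing and converges to $E_\infty=\lim_d\mathbb E\max_sY_s/\sqrt d$. For the squared exponential kernel and fixed $k$, $E_k/E_\infty\to0$ as $l\to0$.*

Its proof is in Appendix I.

**The First Level.** Lemma 5 in Appendix G gives
$$E_1=\sup\Big\{\varrho(\mathbb EX^2)\,\mathbb E[XW_T]:\ \xi'\big(\mathbb E[\mathbb E[X|\mathcal G_t]^2]\big)\ge t\ \text{ for all }t\le T\Big\}.\tag{3}$$
The supremum is over $T\ge0$, Brownian motions $W$ in a filtration $(\mathcal G_t)$, and $\mathcal G_T$-measurable $X$ with values in $\Sigma$. This is a control problem of the type that El Alaoui, Montanari, and Sellke (2021) derived for message passing.

## 5 Conclusion

On a high-dimensional grid, the Bayes-optimal GPP value depends on the horizon, speed and noise only through the powers of $d$ that bracket the information gain. Definition 2 gives the value on each such range. The results are asymptotic and come with no convergence rate. They leave open the critical scales $\gamma_H\asymp d^k$ and the question of which inequalities $E_k\le E_{k+1}$ are strict.

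## A. Preliminaries

Constants $C$ and $c$ do not depend on $d$. Realize $f(x)=\sum_p\sqrt{\xi_p}\langle\theta_p,x^{\otimes p}\rangle$ with independent standard Gaussian tensors $\theta_p$. Recall that the GP posterior formulas remain valid for adaptively chosen measurements.

**(A1)** Sudakov–Fernique gives $\mathbb E\sup\langle\theta_p,x_1\otimes\dots\otimes x_p\rangle\le p\sqrt d$ over unit vectors. Gaussian concentration and the exponential decay of $\xi_p$ then bound $f$, and any fixed derivative in operator norm, by $C\sqrt d$ on the unit ball. The bound holds in $L^2$, and also outside an event of probability $e^{-d}$. For the terms with $p>P$ alone, $C\to0$ as $P\to\infty$.

**(A2)** Let $G$ have kernel $\zeta(\langle\cdot,\cdot\rangle)$ on a set $\mathcal T$ of vectors of squared norm $\Delta$. By Sudakov–Fernique, $\mathbb E\max_{\mathcal T}G$ is nondecreasing in the coefficients of $\zeta$. It is also at most $\sqrt{\zeta'(\Delta)}\,\mathbb E\max_{\mathcal T}\langle g,v\rangle$, for a standard Gaussian $g$.

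**(A3)** Independent centered variables bounded by $a$ are dominated in convex order by independent $\mathcal N(0,2a^2)$ variables.

**(A4)** Flatten a tensor $T$ of order $r\ge1$ to a $d^{r-1}\times d$ matrix. Its right singular vectors $c$ satisfy $|\langle T,v^{\otimes r}\rangle|\le\|T\|\max_c|\langle c,v\rangle|$ for $\|v\|\le1$.

**(A5)** Fix consecutive centers $m^-=m_{j-1}$ and $m=m_j$ of a plan, and let $g^{\rm new}=\nabla f(m)-g^{\rm old}$. Differentiating the kernel gives $\operatorname{cov}[g^{\rm new},f(s)]=\omega(s)\,s$, where
$$\omega(s)=\xi'(\langle s,m\rangle)-\sum_{r<k}\frac{\xi^{(r+1)}(\langle s,m^-\rangle)}{r!}\langle s,m-m^-\rangle^r.$$
Take $y\in\mathcal V$, so that $y\perp m^-,m$. The function $s\mapsto\omega(s)\langle s,y\rangle$ vanishes to order $k+1$ at $m^-$ and is linear along $\mathcal V$. Moreover $\omega(m)=\beta_j$. Hence, restricted to $\mathcal V$, the vector $g^{\rm new}$ is $\mathcal N(0,\beta_jI)$ and is independent of $g^{\rm old}$ and of the higher derivatives at $m$. Expanding $\xi(q_j+\langle v,v'\rangle)$ now shows that $G$ in (2) has kernel $\zeta_j$ on $\mathcal V$. The same expansion covers $j=0$.

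## B. Proof of Lemma 1

Drop the index $j$. A small change in the cell proportions causes a small change in $\zeta$. After relabeling coordinates, it also moves $\mathcal T$ by a small Hausdorff distance, uniformly in $d$. By (A1), the normalized expected maxima are therefore equicontinuous in the proportions. They also change by $o(1)$ when $O(1)$ coordinates are added. So it suffices to prove convergence for the proportions of one plan on $n$ coordinates, along multiples $d$ of $n$.

An *assignment* sends each coordinate $i$ of each cell $A$ to a subcell $B(i)\subset A$, with no constraint on frequencies. It defines a vector $v$ with entries $v_{B(i)}$. For $b>0$, consider
$$F(\lambda)=\lim_d\frac1{bd}\,\mathbb E\log\sum_{\text{assignments}}\exp\Big(b\sqrt d\,G(v)+b\sum_i\lambda_{B(i)}-\frac{b^2d}2\zeta(\|v\|^2)\Big).$$
Grouping $n$ coordinates into one spin gives a vector spin glass. Its covariance function $Q\mapsto n\zeta(\operatorname{tr}Q/n)$ is convex on positive semidefinite matrices, and its gradient is a multiple of the identity. The Parisi formula for convex vector models (Chen and Mourrat 2025, Theorem 1.1 and Section 8) states, in this case, that the limit exists and equals
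$$F(\lambda)=\inf_{a,\nu}\Big\{\sum_A\pi_A\mathbb E\Phi_A(0,\sqrt\beta Z)+\frac12\int_0^at\zeta''(t)(b-\nu(t))\,dt\Big\}.$$
Here $\nu:[0,a]\to[0,b]$ is a nondecreasing step function, and $\Phi_A$ solves (1) with
$$\Phi_A(a,y)=\frac1b\log\sum_{B\subset A}\exp\Big(b\big(v_By+\lambda_B-\tfrac b2\zeta'(a)v_B^2\big)\Big).$$
Extending $\nu$ by the value $b$ changes nothing, so we may take $a\ge\Delta$.

**Fixing the frequencies.** The function $F$ is convex. It is also an infimum of functions whose second derivatives in $\lambda$ are bounded by $b$. Indeed, differentiating the Cole–Hopf recursion twice gives a telescoping sum of variances with weights at most $b$. So $F$ is differentiable.

All $\pi_B$ are positive, so $F(\lambda)-\sum_B\pi_B\lambda_B$ has a minimizer, at which $\nabla F=\pi$. At that minimizer, a Chernoff bound and Gaussian concentration show that assignments with frequencies bounded away from $\pi$ have exponentially small total weight. There are at most $e^{Cd}$ assignments. Hence every limit point of $\mathbb E\max_{\mathcal T}G/\sqrt d$ is within $C/b$ of
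$$\inf_\lambda\Big\{F(\lambda)-\sum_B\pi_B\lambda_B\Big\}+\frac b2\zeta(\Delta).$$
Absorb the term $-\frac b2\zeta'(a)v_B^2$ into $\lambda_B$. The last display becomes the infimum over $a,\nu,\lambda$ of
$$\mathcal P_a=\sum_A\pi_A\mathbb E\Phi_A(0,\sqrt\beta Z)-\sum_B\pi_B\lambda_B-\frac12\int_0^at\zeta''\nu\,dt+\frac b2\int_\Delta^a(t-\Delta)\zeta''\,dt,$$
with terminal condition $\phi_A(y)=b^{-1}\log\sum_{B\subset A}e^{b(v_By+\lambda_B)}$.

**Reducing to $a=\Delta$.** The derivative of the first sum with respect to the terminal condition is a probability measure on pairs $(A,y)$. Denote its expectation by $\tilde{\mathbb E}$. At a minimizing $\lambda$, stationarity gives $\tilde{\mathbb E}[\phi''/b+\phi'^2]=\Delta$. Thus $r=\tilde{\mathbb E}\phi'^2\le\Delta$, and
$$\partial_a\mathcal P_a=\tfrac12\zeta''(a)\big[b(\Delta-r)+\nu(a)r-a\nu(a)+b(a-\Delta)\big]=\tfrac12\zeta''(a)(b-\nu(a))(a-r)\ge0.$$
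By the envelope theorem, restricting $\nu$ to $[0,\Delta]$ cannot increase $\min_\lambda\mathcal P_a$. Replacing $\phi_A$ by the maximum costs at most $C/b$. Letting $b\to\infty$ gives $\mathsf P$. $\square$

## C. Proof of Lemma 2

Drop the index $j$. Adding $a$ to $\beta$ changes the expected maxima by at most $\sqrt{ad}$, so we may assume that $\beta$ is bounded below. Let $v^*(h,g)$ be the almost surely unique maximizer of $G$ on $\mathcal T$. With independent copies $h',g'$, put $h_p=ph+\sqrt{1-p^2}\,h'$. We first prove that
$$\mathbb E\langle v^*(h,g),v^*(h_p,g')\rangle^2\to0\qquad\text{for every }p\in[0,1).\tag{4}$$
By Hermite expansion, the left side is a power series in $p$ with nonnegative coefficients of sum at most $1$. It therefore suffices to treat one small $p>0$.

**A penalty for overlap.** Fix $v^0\in\mathcal T$. Split the cells by the values of $v^0$, and let $Q$ project onto the vectors constant on the pieces. There are boundedly many pieces, each of size at least $cd$. So a vector $e$ in the range of $Q$ has entries bounded by $C\|e\|$.

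Consider $\mathbb E\max_{\mathcal T}[G+\sqrt d\langle e,\cdot\rangle]$. Centering $e$ within each cell does not change it, and neither does permuting $e$ randomly within cells. The permuted vector can be coupled, at expected distance $o(1)$, to a vector of independent centered entries by sampling with replacement. By (A3), the expected maximum is at most that of $G$ with $\beta$ replaced by $\beta+C\|e\|^2$, up to $o(\sqrt d)$. Since $\beta$ is bounded below,
$$\mathbb E\max_{\mathcal T}[G+\sqrt d\langle e,\cdot\rangle]\le\mathbb E\max_{\mathcal T}G+(C_1\|e\|^2+o(1))\sqrt d.$$
Now $\|Qv\|^2/(4C_1)=\max_e(\langle e,v\rangle-C_1\|e\|^2)$, where $e$ ranges over a ball of bounded dimension and radius. A finite net and Gaussian concentration give
$$\mathbb E\max_{\mathcal T}\big[G(v)+\sqrt d\,\|Qv\|^2/(4C_1)\big]\le\mathbb E\max_{\mathcal T}G+o(\sqrt d).\tag{5}$$

**Proof of (4).** The event $v^*(h_p,g')=v^0$ is convex in $(h_p,g')$ and has probability $1/|\mathcal T|$ by symmetry. Hargé (2004) proved that a standard Gaussian conditioned on a convex set, and then centered, is dominated in convex order by the standard Gaussian. So the conditional law of $h$ is dominated by $\mathcal N(p\bar h,I)$, where $\bar h$ is the conditional mean of $h_p$.

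We have $\|\bar h\|\le\sqrt{2\log|\mathcal T|}\le C\sqrt d$. Moreover, $\bar h$ is invariant under permutations $\varpi$ within the pieces. For uniform $\varpi$, we have $\mathbb E\langle v,\varpi v\rangle^2=\|Qv\|^4+O(1/d)$. Since $\Psi$ has no term of degree below two,
$$\langle\bar h,\Psi(v)\rangle\le\|\bar h\|\,\|\mathbb E\Psi(\varpi v)\|\le C\sqrt d\,\|Qv\|^2+O(1).$$
For small $p$, the domination and (5) yield
$$\mathbb E\Big[\max_{\mathcal T}\big(G(v)+p\sqrt d\,\|Qv\|^2\big)\,\Big|\,v^*(h_p,g')=v^0\Big]\le\mathbb E\max_{\mathcal T}G+o(\sqrt d).$$
Evaluate at $v^*(h,g)$ and average over $v^0$. This gives $\mathbb E\|Qv^*(h,g)\|^2\to0$. Since $Qv^0=v^0$, (4) follows.

**Conclusion.** Talagrand's (1996) inequality bounds the squared Wasserstein distance to a standard Gaussian by twice the relative entropy. So we can write $\tilde h=h+u$, with $\mathbb E\|u\|^2\le2Cd$ and $(h,u,\ell)$ independent of $(g,h')$.

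Evaluate the objective at $v=v^*(h_p,g)$. By (4) with $p^2$ in place of $p$, both $\mathbb E[v|h]$ and $\mathbb E[\Psi(v)|h]$ tend to zero in $L^2$. Thus $\ell$ and $u$ contribute $o(\sqrt d)$ in expectation. Replacing $h$ by $h_p$ costs at most $C\sqrt{(1-p)d}$, by (A1). Apply Lemma 1 and let $p\to1$. $\square$

## D. Proof of Theorem 2

Fix a stage $j$ with center $m$, and write $\varphi(v)=f_m(m+v)-f(m)$. Let $\hat v$ be the increment chosen by the policy. We prove
$$\mathbb E\varphi(\hat v)\ge\mathbb E\max_{\mathcal T_j}\varphi-(CL^{-1/2}+o(1))\sqrt d,\tag{6}$$
$$\mathbb E\max_{\mathcal T_j}\varphi\ge(\mathsf P_j-o(1))\sqrt d,\tag{7}$$
$$\mathbb EU(\hat v)=o(\sqrt d).\tag{8}$$
The center $m_0$ is deterministic, so $\mathbb Ef(m_0)=0$. The norm of the last center is also deterministic. Summing over stages and taking $L$ large therefore proves the theorem. Constants may depend on the plan, and $C_L$ also depends on $L$. There are at most $e^{Cd}$ possible sequences of partitions.

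**Proof of (6).** Fix $m$, $v\in\mathcal T_j$ and $1\le r\le k$. We construct a linear estimator of the coefficient of $t^r$ in $f(m+tv)$.

Each coordinate $a$ has either $|m_a|\le1-c$, or $|m_a|=1$ and $v_a=0$. So for $|t|\le c/2$ there is a product distribution $\mu_t$ on corners with mean $m+tv$. Its density relative to $\mu_0$ is $\prod_a(1+t\chi_a(s))$, where
$$\chi_a(s)=v_a(s_a-m_a)/(1-m_a^2),$$
and $\chi_a=0$ if $|m_a|=1$. The $\chi_a$ are bounded, centered and independent. Let $e_r$ be their $r$th elementary symmetric polynomial. Then $\tilde f_r=\mathbb E_s[f(s)e_r(s)]$ is the coefficient of $t^r$ in $\int f\,d\mu_t$.

The tensor $\int s^{\otimes p}d\mu_t-(m+tv)^{\otimes p}$ is a polynomial in $t$ of degree at most $p$. It vanishes on entries with distinct indices, so its norm is at most $2p/\sqrt d$. By the Markov brothers' inequality, its $r$th coefficient has norm at most $Cp^{2r+1}/\sqrt d$. Summing over $p$ shows that $\tilde f_r$ differs from the target coefficient by $o(1)$ in $L^2$.

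Put
$$e_{r,i}=\sum_{|S|=r}|S\cap I_i|\prod_{a\in S}\chi_a,\qquad N_i=D^{-1/2}z_i\,e_{r,i}(s^i).$$
We have $\sum_ie_{r,i}=re_r$ and $\mathbb E[e_{r,i}(s^i)|s]=0$. Hence $\mathbb E[\sum_iN_i|f]=r\tilde f_r$.

Given $(f,s)$, the $N_i$ are independent. Given the locations, $\mathbb Ez_i^2\le C$. Also $\mathbb Ee_{r,i}^2\le Cd^r/D$. Therefore $\sum_i\mathbb EN_i^2\le Cd^r/D$. For the conditional means, let superscripts restrict the coordinates used in $e_r$. Then
$$\mathbb E[N_i|f,s]=\sum_{b=1}^rb\,e_{r-b}^{I_i^c}(s)\ \mathbb E_{s'}\big[(f(s^i)-f(s))\,e_b^{I_i}(s')\big].$$
Since $\|s^i-s\|\le C/\sqrt D$, the Markov brothers' inequality bounds the last factor by $C/\sqrt D$ in $L^2$, for each $s$. So $\sum_i\mathbb E[N_i|f,s]$ has second moment at most $CDd^{r-1}$. This is at most $Cd^r/D$, because $D\le2\sqrt d$.

Averaging over the episodes estimates $\varphi(v)$ with mean squared error at most $C/L+o(1)$. Let $\varsigma^2(v)$ be the GP posterior variance of $\varphi(v)$ computed from this stage's locations alone. It follows that $\mathbb E\varsigma^2(v)\le C/L+o(1)$, uniformly in $m$ and $v$.

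Let $v^\circ$ maximize $\varphi$ on $\mathcal T_j$. Given the earlier data, it is independent of this stage's locations, so the same bound holds for $\mathbb E\varsigma^2(v^\circ)$. Let $\hat\varphi$ be the posterior mean. Given all data, $\varphi(v)-\hat\varphi(v)$ is centered Gaussian with variance at most $\varsigma^2(v)$. Cauchy–Schwarz and the Gaussian maximal inequality give
$$\mathbb E|\varphi(v^\circ)-\hat\varphi(v^\circ)|\le C\sqrt{d\,\mathbb E\varsigma^2(v^\circ)}.$$
Since $\mathbb E\varphi(\hat v)=\mathbb E\max\hat\varphi\ge\mathbb E\hat\varphi(v^\circ)$, (6) follows.

**A bound on the sampled locations.** For an episode $e$ with center $m^e$, and a possible increment $v$, put
$$a_0=|\langle s-m^e,v\rangle|,\quad a_i=|\langle s^i-s,v\rangle|,\quad\alpha_e=\max_{i\ge0}a_i,\quad\bar\alpha_e=\sum_{i\ge0}a_i.$$
Entries are bounded, so $a_i\le C/D$ for $i\ge1$. The same bound holds for the inner product of $s^i-s$ with any center. An increment chosen after episode $e$ is orthogonal to $m^e$, so in that case $a_0=|\langle s,v\rangle|$.

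By Chevet's inequality and concentration, an $n\times d$ matrix of standard normals has $\ell_2\to\ell_{2k}$ norm with $2k$th moment at most $C(d^k+n)$. Apply this through (A3) to the rows $s-m^e$ and $s'-m^e$ of each stage, tested against $v$ and its restrictions to the groups. Summing over the groups gives
$$\mathbb E\sup_v\sum_e\alpha_e^{2k}\le C_L.\tag{9}$$

**Proof of (7).** For $j=0$ this is Lemma 1. For $j\ge1$, take $v=m_j-m_{j-1}$ above. In (A5), $\omega(s)$ is $\langle s,v\rangle^k$ times a smooth function of $\langle s,m_{j-1}\rangle$ and $\langle s,v\rangle$. So every earlier datum satisfies
$$\|\operatorname{cov}[g^{\rm new},z_i]\|^2\le C\big(\alpha_e^{2k}+Da_i^2\alpha_e^{2k-2}\big)\le C\alpha_e^{2k-1}.$$

Restrict all derivatives to $\mathcal V$. Condition on the earlier data, on $g^{\rm old}$, and on the standardized derivatives $\tilde h$ of orders $2,\dots,k$ at $m_j$. By (A5) and the posterior formula, $g^{\rm new}$ is then Gaussian with covariance $\beta_jI-S$, where $S\succeq0$ and $\operatorname{tr}S\le\sigma^{-2}\sum\|\operatorname{cov}[g^{\rm new},z_i]\|^2$. Hölder's inequality and (9) give
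$$\mathbb E\operatorname{tr}S\le C_LD\,(d^k/D)^{1/(2k)}=o(d).$$
Thus $\nabla f(m_j)=\ell+\sqrt{\beta_j}\,g$ up to an error of $L^2$ norm $o(\sqrt d)$. Here $\ell$ is the conditional mean, and $g$ is a standard Gaussian independent of the conditioning.

By (A1), $\mathbb E\|\ell\|^2\le Cd$. Relabel coordinates to map the current partition to a fixed one. For each of the $e^{Cd}$ possible partitions, $\tilde h$ is a standard Gaussian under the prior. So the selected $\tilde h$ has density at most $e^{Cd}$. Lemma 2 gives (7).

**Proof of (8).** Let $\kappa_i$ be the prior covariance of $U(v)$ with a datum $z_i$, evaluated at the selected $(m,\hat v)$. The posterior formulas give $\mathbb E[U(\hat v)|\text{data}]=\sigma^{-2}\sum\kappa_i\mathbb E[\varepsilon_i|\text{data}]$. Hence
$$\mathbb EU(\hat v)=\sigma^{-2}\,\mathbb E\sum\kappa_i\varepsilon_i.$$
The covariance of $U(v)$ with $f(s)$ is $\langle s,v\rangle^{k+1}$ times a smooth function of $\langle s,m\rangle$ and $\langle s,v\rangle$. So within an episode,
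$$\sum_i\kappa_i^2\le C\alpha_e^{2k}\Big(\alpha_e^2+D\sum_{i\ge1}a_i^2\Big)\le C\alpha_e^{2k}\bar\alpha_e.$$

Fix $a>0$, and call an episode *heavy* for $v$ if $\bar\alpha_e>a$. For fixed $v$, Hoeffding's inequality bounds the conditional probability of this by $2^{D+1}e^{-ca^2d}$. By a union bound, outside an event of probability $e^{-d}$, no possible $v$ has more than $C/a^2$ heavy episodes. These episodes contribute $O_a(\sqrt{D\log d})$ to the expectation.

For each fixed $(m,v)$, the coefficients $\kappa_i$ of the remaining episodes are determined before their noises are drawn. So $\exp(\pm t\sum\kappa_i\varepsilon_i-t^2\sigma^2\sum\kappa_i^2/2)$, with sums over those episodes, has mean one. Sum over the $e^{Cd}$ pairs, take logarithms and use (9). The remaining episodes contribute at most $C_L\,ta+Cd/t$ in absolute value. Take $t=\sqrt{d/a}$, and then let $a\to0$. $\square$

## E. Proof of Lemma 3

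We use induction on $r$, and may assume $\eta\le1$. For a proper subset $I$ of the $r$ tensor factors, define $M_I$ by letting $\|M_IT\|^2$ be the average of $\|M(T\otimes e)\|^2$ over an orthonormal basis $e$ of the other factors. Then $\|M_I\|_{\rm op}\le1$ and $\|M_I\|_F^2\le\kappa d^{|I|}$.

Put $a=\eta/(4r)$, and choose $\delta$ with $(2/a)^r\delta^2\le\epsilon^2/32$. Require $\kappa\le\delta^2$. Let $S$ be the set of $v$ in the unit ball with $\|M_Iv^{\otimes I}\|\le\delta$ for all nonempty proper $I$.

**The image of $S$ has a small net.** For $v\in S$, let $y_i=v+g_i/\sqrt{ad}$, with independent standard Gaussians $g_1,\dots,g_r$. Expanding the product gives
$$\mathbb E\|M(y_1\otimes\dots\otimes y_r)-Mv^{\otimes r}\|^2=\sum_{I\text{ proper}}a^{|I|-r}\|M_Iv^{\otimes I}\|^2\le\epsilon^2/32.$$
So the error is less than $\epsilon/4$ with probability at least $1/2$. The likelihood ratio of $(y_i)$ against the case $v=0$ has second moment at most $e^{rad}$. By Cauchy–Schwarz, the same event has probability at least $e^{-\eta d/4}/4$ under $v=0$.

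These events are disjoint for images that are $\epsilon/2$ apart. Hence $\{Mv^{\otimes r}:v\in S\}$ contains an $\epsilon/2$-net $\mathcal N$ of size at most $4e^{\eta d/4}$.

**Reducing to $S$.** If $r=1$, then $S$ is the unit ball, and we put $v'=0$. Otherwise let $\tau'=\min_{i<r}\tau(i,\delta)$. Apply the induction hypothesis to each $M_I$ with exponent $\eta\tau'^2/4$, decreasing $\kappa$ as needed. Let $\mathcal C'$ be the union of the resulting lists and their negatives.

Starting from $v$, subtract $\tau'c$ whenever the current vector has inner product greater than $\tau'$ with some $c\in\mathcal C'$. Each subtraction lowers the squared norm by at least $\tau'^2$. We end with $v=v'+v''$, where $v''\in S$ and $\|v''\|\le\|v\|$. For large $d$, there are at most $e^{\eta d/2}$ possibilities for $v'$.

**The list.** Let $\mathcal C$ contain the directions of all possible nonzero $v'$. Add the singular vectors (A4) of $M^*y$ for all $y\in\mathcal N$. Then $|\mathcal C|\le e^{\eta d}$ for large $d$.

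Suppose $\|Mv^{\otimes r}\|>\epsilon$, and put $b=\epsilon^2/(16r)$.

- If $\|v'\|\ge b$, then $\|v-v'\|\le\|v\|$ gives $\langle v,v'/\|v'\|\rangle\ge b/2$.
- Otherwise $\|Mv''^{\otimes r}\|>15\epsilon/16$. The nearest $y\in\mathcal N$ then satisfies $\langle M^*y,v''^{\otimes r}\rangle>\epsilon^2/4$. By (A4), some $c\in\mathcal C$ has $|\langle c,v\rangle|>\epsilon^2/4-b>b$.

So $\tau(r,\epsilon)=b/3$ works. $\square$

The list can be chosen measurably in $M$. To do so, apply the lemma with $\epsilon/2$ to the nearest member of a finite net of admissible maps.

## F. Proof of Lemma 4

Let $\Pi_n$ and $\mathbb E_n$ denote the projection and the conditional expectation after $n$ queries. The conditional law of $\theta$ is $\mathcal N(\Pi_n\theta,I-\Pi_n)$.

(a) Fix an index and let $F=\operatorname{dist}(\cdot,K_\iota)$. Gaussian isoperimetry gives $\mathbb EF(\theta)\le1$. Define
$$Q_n=\min_{u\in\operatorname{range}\Pi_n}\big\{d\,\mathbb E_nF(\theta-u)+\tfrac12\|u\|^2\big\},$$
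and let $u_n$ be the unique minimizer.

Suppose that the next query adds a unit direction $e$ orthogonal to the earlier ones. Put $Z=\langle\theta,e\rangle$ and $\phi(z)=d\,\mathbb E_n[F(\theta-u_n)|Z=z]$. Trying $u=u_n+te$ gives
$$Q_{n+1}\le\tfrac12\|u_n\|^2+\inf_t\{\phi(Z-t)+t^2/2\}.$$
The dual form of Talagrand's inequality (Bobkov and Götze 1999) states that
$$\mathbb E\exp\inf_t\{\phi(Z-t)+t^2/2\}\le\exp\mathbb E\phi(Z).$$
So $e^{Q_n}$ is a supermartingale, and $Q_0\le d$.

With probability at least $1-e^{-d}$, the final $Q_n$ is at most $(\Lambda+2)d\le3\Lambda d$ for every index. For the selected index, this bounds both $\|u_n\|$ and $\mathbb E_nF(\theta-u_n)$. Conditional Gaussian concentration completes the proof.

(b) For each index, $\exp(t\langle\theta,\Pi_n\psi_\iota\rangle-t^2\|\Pi_n\psi_\iota\|^2/2)$ is a martingale. With probability at least $1-e^{-d}$, its final exponent is at most $2\Lambda d$ for every index. Take $t=2\sqrt{\Lambda d}/\rho$. If $\|\Pi\psi_\iota\|\le\rho$, we get $\langle\theta,\Pi\psi_\iota\rangle\le2\rho\sqrt{\Lambda d}$. The remaining term $\langle\theta,(I-\Pi)\psi_\iota\rangle$ is conditionally centered Gaussian with variance at most $1$. $\square$

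## G. Proof of Theorem 3

By symmetry, it suffices to bound $Y_x$ from above. We construct an observer who follows the policy and, helped by a short message, recovers a sequence of centers ending at $x$. We then bound each term of (2).

**Reduction to linear queries.** By (A1), choose $P$ so that the terms of degree above $P$ contribute at most $\epsilon\sqrt d/2$ to $Y$, outside an event of probability $e^{-d}$. Condition on those terms and on the policy's own randomness, and remove the terms from $f$. By (A2), this only lowers the expected maxima in Lemma 1.

Let $\theta$ collect $\theta_0,\dots,\theta_P$ and the standardized noises. Each measurement is now a linear query of $\theta$. Let $\Pi_f$ project onto the field coordinates. The projection $\Pi$ onto the measurement queries satisfies
$$\operatorname{tr}(\Pi\Pi_f)=\operatorname{tr}K(K+\sigma_n^2I)^{-1}\le2\gamma_H,\tag{10}$$
where $K$ is the truncated covariance matrix of the path. Each additional query increases this trace by at most $1$.

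**Constants.** Below, $C$ depends only on the model, $k$ and $P$. Choose the following in order.

- Take a small $\alpha>0$. Put $\mathcal D=\{\alpha^{2^i}:0\le i\le1/\alpha\}$ and $\bar J=3/\min\mathcal D$.
- Take $\rho$ smaller than $\min\mathcal D$ and the spacing of $\Sigma$. Put $N=(3/\rho)^{\bar J+1}$ and $\Lambda=2\log N$. Decrease $\rho$ until $\bar J\rho\sqrt\Lambda\le\alpha$.
- Take $\tau\le\rho$ with $2\tau\le\tau(r,\rho)$ for all $r\le P$.
- The exponent $\eta$ in Lemma 3 is chosen last.

**Frames.** A *frame* $\iota$ consists of a partition with at most $N$ cells and two vectors constant on its cells. Their entries must be averages of at most $d$ elements of $\Sigma$, and the first vector may be absent. There are at most $e^{\Lambda d}$ frames for large $d$. Taking the two vectors as $m^-$ and $m$ in (2) defines a polynomial $G_\iota^\theta(v)$, linear in $\theta$.

Consider vectors with at most $N$ distinct entries, each a difference of two such averages. Under permutations within the cells of $\iota$, they form polynomially many orbits $\mathcal T$. Let $K_\iota$ be the set of $\theta$ such that every orbit satisfies
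$$\max_{\mathcal T}G_\iota^\theta\le\mathbb E\max_{\mathcal T}G_\iota+\rho\sqrt d.$$
This set is closed and convex. By concentration, its Gaussian measure is at least $1/2$ for large $d$.

For a sequence of centers $m_0,\dots,m_j$, let $\hat{\mathcal F}_i$ be the partition generated by the vectors $\lfloor m_0/\rho\rfloor,\dots,\lfloor m_i/\rho\rfloor$. Let $\hat m_i$ be the average of $m_i$ over its cells, so that $\|\hat m_i-m_i\|\le\rho$. The frame of the sequence is $(\hat{\mathcal F}_j,\hat m_{j-1},\hat m_j)$.

**The observer.** The observer keeps a partition, initially trivial, and a growing list of unit vectors. Its center $m$ is the average of $x$ over the partition. At the start, and whenever its observations or partition change, it appends the following to the list.

1. The direction of $\nabla f_{m^-}(m)$, for each $m^-$ whose Taylor polynomial it has queried.
2. The singular vectors (A4) of the coefficient tensors of $G_\iota^u$, with $u$ from Lemma 4(a). Here $\iota$ ranges over the frames of all sequences consisting of at most $\bar J$ earlier centers, in order, followed by $m$.
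3. The lists of Lemma 3, at accuracy $\rho$, for the maps $\Pi^+M_r/C$ with $k<r\le P$. Here $\langle\theta,M_rv^{\otimes r}\rangle$ is the degree-$r$ Taylor term at $m$, and $\|M_r\|_{\rm op}\le C$. The map $\Pi^+$ projects onto the span of the past queries, the coefficients of $f_m$, and the policy's next measurement.

Call a state *quiet* if $|\langle c,x-m\rangle|\le\tau$ for every listed $c$. If a state is not quiet, take a violating $c$. Set its entries of magnitude above $8/\tau$ to zero, and round the others toward zero to multiples of $\tau/8$. This changes the inner product by at most $\tau/2$. Refine the partition by the level sets of the rounded vector. This increases $\|m\|^2$ by at least $\tau^2/4$, so there are at most $4/\tau^2$ such refinements.

In a quiet state, the observer performs one *operation*. It queries $f_m$ if it has not already done so. Otherwise it makes the policy's next measurement. If none remains, it refines the partition by $x$, which is now known, and stops.

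The observer adds only $O_\tau(d^k)$ queries. By (10), the maps in item 3 have squared Frobenius norm $o(d^{k+1})$, as Lemma 3 requires.

**The message.** The observer uses advance knowledge of $x$ only to carry out refinements and compute centers. For each refinement, record its time, the list index used, and the counts of each level of $x$ in each cell. Record the counts for the initial and final partitions too. Each list has size at most $d^{O(1)}e^{\eta d}$. So there are at most $e^{5\eta d/\tau^2}$ possible messages for large $d$.

For each fixed message, the observer is a deterministic adaptive procedure. If the message is inconsistent with a run, let the procedure make zero queries and arbitrary selections from then on.

**Extracting a plan.** Let $y_0,\dots,y_n=x$ be the distinct centers of the quiet states and the final state. Their increments are orthogonal, and each is triggered by a single operation. Let $S_i$ be the last quiet state with center $y_i$. At $S_i$, the Taylor polynomials at $y_0,\dots,y_{i-1}$ are known. Since the list only grows,
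$$|\langle c,y_{i'}-y_i\rangle|\le2\tau\qquad\text{for all }i'>i\text{ and all }c\text{ listed at }S_i.\tag{11}$$

By pigeonhole, choose $\delta\in\mathcal D$ such that the increments with squared norm in $[\delta^2,\delta)$ have total squared norm at most $\alpha$. Call an increment *long* if its squared norm is at least $\delta$. Cut each run of the other increments greedily into *bundles* of squared norm in $[\delta,2\delta)$, allowing the last bundle of a run to be smaller.

The long increments and bundles form $J\le3/\delta\le\bar J$ steps, with endpoints $m_0,\dots,m_J=x$. The message determines this grouping. The partitions $\hat{\mathcal F}_j$ are coarser than the observer's partitions at the same times. Together with $x$, they therefore form a plan whose centers are $\hat m_j$. Below, $q_j$ and $\mathsf P_j$ refer to this plan.

For each message and each step, apply Lemma 4(a) at the state $S_i$ where the step starts. For each long step, also apply Lemma 4(b) after its operation. In the latter application, $\psi_\iota$ is the coefficient vector, divided by $C$, of the remainder $U$ for the move between the two vectors of $\iota$. Also require $|f(m_0)|\le\rho\sqrt d$, noting that the message alone determines $m_0$.

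For each message, these events fail with probability at most $C\bar Je^{-c\rho^2d}$. Choose $\eta$ so small that they hold for all messages, together with (A1), outside an exponentially unlikely event. In particular, they hold for the true message.

**Bounding a step for $k\ge2$.** Put $v=m_{j+1}-m_j$ and $\hat v=\hat m_{j+1}-\hat m_j$. By (A1), replacing the centers by their rounded versions changes each term of (2) by at most $C\rho\sqrt d$.

Item 1 and (11) give $\langle g^{\rm old},v\rangle\le C\tau\sqrt d$.

Let $\iota$ be the frame of $m_0,\dots,m_j$, and write $G_\iota^\theta=G_\iota^{\theta-u}+G_\iota^u$. Lemma 4(a), the definition of $K_\iota$ and Lemma 1 give
$$G_\iota^{\theta-u}(\hat v)\le(\mathsf P_j+C\rho)\sqrt d.$$
Item 2, (11) and (A4) give $G_\iota^u(\hat v)\le C\rho\|u\|\le C\rho\sqrt{\Lambda d}$.

For a long step, all queries up to and including its operation lie in the range of the projection $\Pi^+$ at $S_i$. Item 3 and (11) bound the projection of the coefficient vector of $U(v)$ onto those queries by $C\rho$. The same bound holds after rounding. Lemma 4(b), with $C\rho$ in place of $\rho$, gives $U(v)\le C\rho\sqrt{\Lambda d}$.

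For a bundle, (A1) gives $U(v)\le C\|v\|^3\sqrt d$. The bundles thus contribute at most $C\sqrt{\delta d}$ in total.

Summing over the steps gives
$$f(x)\le\Big(\sum_j\mathsf P_j+C\sqrt\alpha\Big)\sqrt d.$$
Multiplying by $\varrho(q_J)$ and taking $\alpha$ small proves the theorem for $k\ge2$.

**The case $k=1$.** Here the quadratic remainders of bundles are not negligible. We modify (2) in two ways, and let each frame record which modifications apply.

First, in a bundle, move the quadratic Taylor term from $U$ to $G$. The remainder is then cubic, as before.

Second, in a step that follows a bundle, take $g^{\rm old}=\nabla f(m_j)$, so that $G$ has no linear term. If $m_j=y_i$, the direction of $\nabla f(y_{i-1})$ is listed. Hence
$$\langle g^{\rm old},v\rangle\le C\big(\tau+\|y_i-y_{i-1}\|\,\|v\|\big)\sqrt d.$$
By the choice of $\delta$, the last increments of the bundles have total squared norm at most $\alpha+3\delta$. By Cauchy–Schwarz, the new errors sum to at most $C\sqrt{\alpha d}$.

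The other estimates are unchanged. Put $t_0=0$. Put $t_{j+1}=\xi'(q_j)$ if step $j$ is long, and $t_{j+1}=\xi'(q_{j+1})$ if it is a bundle. The modified kernel $\zeta$ of step $j$ satisfies $\zeta'(\Delta_j)\le t_{j+1}-t_j$. By (A2),
$$f(x)\le\Big(\sum_j\sqrt{t_{j+1}-t_j}\,\mathsf L_j+C\sqrt\alpha\Big)\sqrt d,\qquad t_{j+1}\le\xi'(q_j)+C\delta.$$
Here $\mathsf L_j$ is $\mathsf P_j$ computed with $\zeta_j(t)=t$. By Kantorovich duality, it is the largest value of $\mathbb E[Zv_B]$ over couplings of a random pair $A\supset B$, drawn with the plan's proportions, and a standard normal $Z$ independent of $A$. The next lemma completes the proof.

**Lemma 5.** *Take a plan and times $0=t_0\le\dots\le t_J$.*

*(a) There are a Brownian motion $W$ in a filtration $(\mathcal G_t)$ and nested random cells with the plan's law, the $j$th being $\mathcal G_{t_j}$-measurable, such that the level $X$ of the last cell satisfies*
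$$\mathbb E[XW_{t_J}]=\sum_j\sqrt{t_{j+1}-t_j}\,\mathsf L_j.$$
*If $t_{j+1}\le\xi'(q_j)+\delta$ for all $j$, then $Q(t)=\mathbb E[\mathbb E[X|\mathcal G_t]^2]$ satisfies $\xi'(Q(t))\ge t-\delta$ on $[0,t_J]$.*

*(b) For any Brownian motion $W$ in a filtration $(\mathcal G_t)$, let $X$ be $\mathcal G_T$-measurable with values in $\Sigma$, and suppose $\xi'(Q(t))\ge t-\delta$ on $[0,T]$. Then $\varrho(\mathbb EX^2)\mathbb E[XW_T]\le E_1+o(1)$, uniformly as $\delta\to0$.*

*Proof.* (a) Couple each subcell optimally with the corresponding increment of $W$, using independent auxiliary variables placed in $\mathcal G_0$. The martingale property gives the identity. Jensen's inequality gives $Q(t)\ge q_j$ for $t\ge t_j$.

(b) Fix $a>0$. Independently at time zero, replace $X$ by $1$ with probability $a$, and call the result $X'$. Its function $Q'$ equals $Q+a(1-Q)$. Since $\xi$ is not affine, we may take $0<2\delta\le\xi'(a^2)-\xi'(0)$. Convexity of $\xi'$ then gives $\xi'(Q'(t))\ge t+\delta$ whenever $t\le T$ and $Q(t)\le1-a$.

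The iteration $s_0=0$, $s_{i+1}=\xi'(Q'(s_i))$ therefore reaches a time $s_n$ with $s_n>T$ or $Q(s_n)>1-a$. In either case, $\mathbb E\operatorname{var}[X'|\mathcal G_{s_n}]\le a$.

Use $\mathcal G_{s_0},\dots,\mathcal G_{s_n},\mathcal G_\infty$ as the filtration of an order-one plan for $X'$. Its coefficients are exactly $\beta_i=s_{i+1}-s_i$. Coupling each stage with the increment of $W$ bounds the sum of its stage values below by
$$\mathbb E[X'W_{s_n}]\ge\mathbb E[XW_T]-C\sqrt a.$$
Approximating the $\sigma$-fields by nested finite subfields, and then the probabilities by rationals, gives a plan as in Definition 1 with arbitrarily small loss. Finally, $|\mathbb EX'^2-\mathbb EX^2|\le a$. Let $a\to0$. $\square$

This proves Theorem 3. Taking $t_{j+1}=\xi'(q_j)$ in (a), and letting $\delta\to0$ in (b), also proves (3).

## H. Proof of Theorem 1

**Information gain.** Locations at most $D$ moves apart have squared distance at most $4Dw/d\le C/D$. So the average of the preceding $D$ measurements predicts the next field value with mean squared error at most $C/D$. The posterior variance is no larger. The chain rule for the log-determinant gives
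$$\gamma_H\le C(D+H/D).$$
Since $D=O(\sqrt d)$, either choice of $\Gamma$ implies $\gamma_H\ll d^{k+1}$. For $k\ge1$, either choice also implies $H\gg d^kD$.

**The case $k=0$.** By the law of total variance and the trace bound (10), the posterior mean of $(\theta_p)_p$ has expected squared norm at most $2\gamma_H$. Hence $\mathbb EY_{s_t}^2\le C(1+\gamma_H)=o(d)$ for every policy and every $t$. The limit is $R(0)$.

**Upper bound for $k\ge1$.** Apply Theorem 3 to each $s_t$. The exceptional event is negligible by the $L^2$ bound in (A1). The noise changes each expected reward by $O(d^{-1/2})$.

**Lower bound for $k\ge1$.** Run the policy of Theorem 2 on $Y$ and, with separate measurements, on $-Y$. This takes $o(H)$ moves. By Theorems 2 and 3 and (A1), the resulting locations $x^\pm$ satisfy
$$\mathbb E\big|Y_{x^\pm}/\sqrt d\mp E_k\big|\le\epsilon+o(1).$$
Walk from $x^-$ to $x^+$, one coordinate at a time. By (A1), consecutive values of $Y/\sqrt d$ differ by $o(1)$. The noises on this walk are also uniformly $o(\sqrt d)$. So the walk passes within expected distance $2\epsilon+o(1)$ of any given level in $[-E_k,E_k]$.

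Return to the location on the walk with the largest observed reward, and stay there. The walk and return take $O(d)=o(H)$ moves. By (A1), all rewards before the stay total $o(H)$ in expected absolute value. Let $\epsilon\to0$. $\square$

## I. Proof of Corollary 1

Theorem 2 at order $k$ and Theorem 3 at order $k+1$ give $E_k\le E_{k+1}$. Theorem 2 also gives $E_k\le\liminf_d\mathbb E\max Y/\sqrt d$.

Conversely, split $\Sigma^d$ into its polynomially many permutation orbits. Each orbit is $m_0+\mathcal T_0$ for a one-stage plan with trivial $\mathcal F_0$. By (A2), the remainder $U$ has expected maximum at most $(d\sum_{p>k}p\xi_p)^{1/2}$ on each orbit. Lemma 1 and concentration give
$$\limsup_d\mathbb E\max Y/\sqrt d\le E_k+C\Big(\sum_{p>k}p\xi_p\Big)^{1/2}.$$
This proves the first claim.

For the squared exponential kernel, put $\lambda=l^{-2}\ge1$. There are $e^{cd}$ corners at mutual distance at least $1$. Sudakov's inequality gives $E_\infty\ge c\sigma_y$, uniformly in $\lambda$.

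For any plan, put $t_0=0$ and
$$t_{j+1}=\sum_{i\le j}\zeta_i'(\Delta_i)=\sum_{r<k}\frac{\xi^{(r+1)}(q_j)}{r!}\Delta_j^r.$$
By (A2) and Lemma 5(a), the plan's value is at most $\varrho(q_J)\mathbb E[XW_{t_J}]$. Let $i$ be the first index with $q_i\ge q_J-\lambda^{-0.9}$. Then
$$\varrho(q_J)^2t_i\le\sigma_y^2k\lambda^ke^{-\lambda^{0.1}},\qquad\varrho(q_J)^2t_J\le\sigma_y^2\lambda.$$
The first bound makes the contribution of $W_{t_i}$ tend to zero.

Let $\hat X$ be the level nearest to the value of $m_i$ on the $i$th random cell. Chebyshev's inequality gives $\mathbb P(X\ne\hat X)\le C\lambda^{-0.9}$. Since $\hat X$ is $\mathcal G_{t_i}$-measurable, Hölder's inequality bounds the remaining contribution by
$$\varrho(q_J)\,\mathbb E\big[(X-\hat X)(W_{t_J}-W_{t_i})\big]\le C\lambda^{1/2}(\lambda^{-0.9})^{3/4}\to0.$$
These bounds are uniform over plans, so $E_k\to0$ as $l\to0$. $\square$
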